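\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\T}{\mathrm{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\col}{\operatorname{col}}
\begin{document}

\title{\LARGE\bf Optimal Output Consensus with Adaptive Internal Models of the Wrong Order: A Cube-Root Law and Gaussian Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known controller for optimal output consensus of second-order uncertain nonlinear agents on strongly connected, weight-unbalanced digraphs combines a coordinator, an adaptive internal model and nonlinear damping with a dynamic gain. Its analysis requires the internal model to be able to generate the steady-state input. This paper determines what the unmodified controller does without that requirement. For every neutrally stable linear exosystem, all smooth nonlinearities and every model order $n$, the outputs converge globally to the exact optimum, and the model parameters converge. The gain of an agent is bounded if and only if its steady-state input has at most $n$ frequencies. Otherwise the gain grows like an explicit multiple of $t^{1/3}$, all other signals are bounded, and the error has exact order $t^{-1/3}$. In this case the frequencies of the internal model converge to the nodes of the $n$-point Gaussian quadrature of a weighted spectrum of the steady-state input. These laws extend to quasi-stationary inputs with more than $n$ spectral points, continuous spectra included. Some condition on the disturbance is necessary: for every $n\geq4$, a disturbance that tends to zero with all its derivatives can make the output of a linear agent unbounded.
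\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptimal} output consensus asks a network of dynamical systems to steer their outputs to the minimizer of a sum of private costs. Disturbed nonlinear agents on undirected graphs are treated in \cite{Wang16}, and single integrators on weight-unbalanced digraphs in \cite{Zhu19}. Zhang, Liu and Ji \cite{ZLJ} handle both difficulties for second-order agents, without bounds on the uncertainties. A coordinator computes the minimizer, and each agent follows it by means of the canonical adaptive internal model \cite{Nik98,SIM01} and a dynamic gain. This combination is a standard design in nonlinear output regulation \cite{CH15}.

The theory of this design rests on a matching condition. The input that holds an agent at the optimum must be a trigonometric polynomial, and its number of frequencies must not exceed the order of the internal model. Parameter convergence is proved in \cite{LCH09,ZLJ} when the two numbers are equal. Matching is easily lost. A non-polynomial nonlinearity typically creates infinitely many harmonics, and the frequencies that are present depend on the optimum, which no agent knows in advance. Even the second example of \cite{ZLJ} uses a model of order four for an input that generically has five frequencies.

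Earlier work on mismatch mostly changes the controller. Regulators for linear plants with exosystems of unknown or underestimated order are given in \cite{MT07,MT11}, and the order is updated online in \cite{LW26}. The identifier-based nonlinear regulator of \cite{BBM21} has an asymptotic error bounded in terms of the best prediction error. An ultimate bound under model residuals is obtained for linear time-varying plants in \cite{ZZ26}. Concern about bursting motivates the design in \cite{WGCB}, whose explicit construction still assumes a polynomial steady-state input with all modes excited. It is also known that smooth finite-dimensional regulators cannot in general combine bounded trajectories with exact regulation under unstructured perturbations \cite{BAM23}. These results do not say whether the standard controller converges under mismatch, or what its internal model then learns.

This paper answers both questions. Its contributions are the following.

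1) For neutrally stable linear exosystems, the controller of \cite{ZLJ} achieves exact optimal output consensus without the polynomial assumption and with internal models of any order. The result is global, the mismatch may be large, and no projection, leakage or dead zone is added. Matching is exactly the condition for a bounded gain (Theorem~\ref{th:dich}).

2) When the steady-state input is quasi-stationary and has more spectral points than the model order, the asymptotics of the gain and of the error are found with their constants. The internal model converges to a neutrally stable system whose frequencies are Gaussian quadrature nodes (Theorem~\ref{th:main}). For almost periodic inputs, a large constant gain gives an approximate version with all signals bounded (Theorem~\ref{th:fixed}).

3) For every bounded, uniformly continuous disturbance, the accumulated squared error is $O(t^{1/3})$ (Theorem~\ref{th:energy}). Pointwise convergence does not extend to this class. For every internal model of order at least four, a vanishing disturbance can cause bursts of unbounded height (Theorem~\ref{th:burst}).

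Several ingredients are classical. These are the relation between spectral support and excitation, the averaging of slow adaptation \cite{SB89}, and the link between least-squares frequency estimation and orthogonal polynomials \cite{JNS90}. Drift and bursting in adaptive loops go back to \cite{Eg79,An85}. Excitation is known to give boundedness when it is strong relative to the disturbance \cite{NA86}. No such comparison is needed here. The main new step, Lemma~\ref{lem:window}, shows that the unmatched input itself both forces the gain to grow and prevents the parameters from drifting.

Section~\ref{sec:pre} collects facts on spectra, and Section~\ref{sec:prob} states the problem. The results are in Section~\ref{sec:main}, followed by two examples in Section~\ref{sec:ex} and the conclusion in Section~\ref{sec:con}.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or induced norm, $\col$ stacks vectors, $\jj=\sqrt{-1}$ and $\partial=\dd/\dd t$. The mean of $g$ over an interval $I$ is $\langle g\rangle_I$. We write $a\sim b$ if $a/b\to1$ as $t\to\infty$. The positive constants $c$ and $C$ do not depend on time and may change between lines. The frequencies $\pm\omega\neq0$ count as two, and the zero frequency as one.

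\section{Preliminaries}\label{sec:pre}

\subsection{Spectral Measures}

A bounded, uniformly continuous $g:[0,\infty)\to\mathbb R$ is called \emph{quasi-stationary} if there is a finite, symmetric, nonnegative measure $\mu$ such that, for all $\tau\geq0$ and $\varepsilon>0$,
\begin{equation}\label{eq:qs}
\lim_{t\to\infty}\big\langle g(\cdot)g(\cdot+\tau)\big\rangle_{[t,\,t+\varepsilon t^{1/3}]}=\int e^{\jj\omega\tau}\dd\mu(\omega).
\end{equation}
We call $\mu$ the spectral measure, the points of its support the spectral points, and means over these intervals \emph{window means}. The length $t^{1/3}$ will turn out to be the time scale of the adaptation.

An almost periodic signal with Fourier series $\sum_l a_le^{\jj\omega_lt}$ is quasi-stationary, with mass $|a_l|^2$ at $\omega_l$. Indeed, means of almost periodic functions over long intervals converge uniformly in the position of the interval.

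\begin{remark}\label{rem:random}
Let $g$ be a bounded stationary random process with uniformly continuous paths and exponentially decaying strong mixing coefficients. Then almost every path is quasi-stationary. By \cite{Yo80}, the centered integral of $g(\cdot)g(\cdot+\tau)$ over an interval of length $T$ has eighth moment $O(T^4)$. A fixed deviation in \eqref{eq:qs} therefore has probability $O(t^{-4/3})$. The Borel--Cantelli lemma gives \eqref{eq:qs} for integer $t$ and rational $\tau,\varepsilon$, and boundedness and uniform continuity give the rest. If $g$ has positive variance, its covariance is integrable and nonzero, so there are infinitely many spectral points.
\end{remark}

Let $g_1,g_2$ be the outputs of stable, proper, real rational filters $H_1,H_2$ driven by a quasi-stationary $g$. Writing them as convolutions and using dominated convergence shows that the window means satisfy
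\begin{equation}\label{eq:filter}
\langle g_1g_2\rangle\to\int H_1(\jj\omega)\overline{H_2(\jj\omega)}\,\dd\mu(\omega).
\end{equation}
Splitting $[0,t]$ into windows gives the same limit for $\langle g_1g_2\rangle_{[0,t]}$.

\subsection{Orthogonal Polynomials}\label{sec:op}

Let $M\in\mathbb R^{n\times n}$ be Hurwitz, and let $G\in\mathbb R^n$ be such that $(M,G)$ is controllable. For a row vector $\Psi$, put
\[
D(s)=\det(sI-M),\quad P_\Psi(s)=\det(sI-M-G\Psi).
\]
The map $\Psi\mapsto P_\Psi$ is an affine bijection onto the real monic polynomials of degree $n$, and
\begin{equation}\label{eq:PD}
1-\Psi(sI-M)^{-1}G=P_\Psi(s)/D(s).
\end{equation}

Suppose that $\mu$ has more than $n$ spectral points. The measure
\begin{equation}\label{eq:nu}
\dd\nu(\omega)=|D(\jj\omega)|^{-2}\,\dd\mu(\omega)
\end{equation}
has finite moments up to order $2n$. Let $p_n$ be the monic polynomial of degree $n$ that is orthogonal in $L^2(\nu)$ to all polynomials of lower degree. Its zeros are real and simple, and they lie in the convex hull of the support. They are the nodes of the $n$-point \emph{Gaussian quadrature} of $\nu$, the rule that is exact up to degree $2n-1$ \cite{Sz75}. Since $\nu$ is symmetric, $p_n$ has the parity of $n$. Hence a real row vector $\Psi^\star$ and a number $J>0$ are defined by
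\begin{equation}\label{eq:star}
P_{\Psi^\star}(\jj\omega)=\jj^np_n(\omega),\qquad J=\int p_n^2\,\dd\nu .
\end{equation}

\begin{lemma}\label{lem:gram}
Let $g$ be quasi-stationary with more than $n$ spectral points, and let $\dot\eta^\star=M\eta^\star+Gg$. Put $\phi=\col(\eta^\star,g)$ and $\delta=g-\Psi^\star\eta^\star$. Then the window means of $\phi\phi^\T$, $\delta\eta^\star$ and $\delta^2$ converge to a positive definite matrix $R$, to $0$ and to $J$, respectively.
\end{lemma}

\begin{proof}
By controllability, a nontrivial linear combination of the entries of $\phi$ has transfer function $Q/D$ with $Q\neq0$ and $\deg Q\leq n$. By \eqref{eq:filter}, its mean square tends to $\int|Q(\jj\omega)|^2\dd\nu>0$. The entries of $\eta^\star$ have $\deg Q<n$, and $\delta$ has $Q=P_{\Psi^\star}$. The other two limits follow from orthogonality and \eqref{eq:star}.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

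As in \cite{ZLJ}, the agents $i=1,\ldots,N$ obey
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_{i1}&=x_{i2},\qquad y_i=x_{i1},\\
\dot x_{i2}&=f_i(x_{i1},x_{i2},v,w)+b_i(w)u_i .
\end{aligned}
\end{equation}
Here $f_i$ is smooth, $b_i(w)>0$, $w$ is an unknown constant vector and $v(t)$ is an unmeasured disturbance. Agent $i$ has a private cost $c_i:\mathbb R\to\mathbb R$, and $s^\star$ minimizes $\sum_ic_i$. The agents communicate over a digraph with weights $a_{ij}\geq0$, which need not be balanced.

\begin{assumption}\label{as:net}
The digraph is strongly connected. Each $c_i$ is strongly convex and has a globally Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:v}
The disturbance $v$ is bounded and uniformly continuous on $[0,\infty)$.
\end{assumption}

The upper layer of the controller in \cite{ZLJ} is the coordinator
\begin{equation}\label{eq:coord}
\begin{aligned}
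\dot y_i^r&=-\nabla c_i(y_i^r)/\xi_i^i-\beta_1\textstyle\sum_ja_{ij}(y_i^r-y_j^r)-\beta_2z_i,\\
\dot z_i&=\beta_1\textstyle\sum_ja_{ij}(y_i^r-y_j^r),\qquad z_i(0)=0,\\
\dot\xi_i&=-\textstyle\sum_ja_{ij}(\xi_i-\xi_j),
\end{aligned}
\end{equation}
where $\xi_i(0)$ is the $i$th unit vector of $\mathbb R^N$ and $\xi_i^i$ is the $i$th entry of $\xi_i$. Under Assumption~\ref{as:net}, there are $\beta_1,\beta_2>0$ for which \eqref{eq:coord} converges exponentially to an equilibrium with all $y_i^r=s^\star$ \cite[Theorem~1 and Appendix~A]{ZLJ}. We fix such gains. The only property of the network used below is that, for some $\lambda>0$,
\begin{equation}\label{eq:ref}
|y_i^r(t)-s^\star|+|\dot y_i^r(t)|\leq Ce^{-\lambda t}.
\end{equation}

With $\gamma\geq1$ and $\vartheta_i=x_{i2}+\gamma(x_{i1}-y_i^r)$, the lower layer is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i&=-k_i\rho_i(\vartheta_i)\vartheta_i+\Psi_i\eta_i,&\dot\eta_i&=M_i\eta_i+G_iu_i,\\
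\dot k_i&=\rho_i(\vartheta_i)\vartheta_i^2,&\dot\Psi_i&=-\vartheta_i\eta_i^\T .
\end{aligned}
\end{equation}
The pair $(M_i,G_i)$ is controllable, $M_i$ is Hurwitz, and its order $n_i$ is \emph{arbitrary}. The initial values of $x_i,\eta_i,\Psi_i$ are arbitrary, and $k_i(0)\geq0$. The damping is chosen by the usual rule.

\begin{assumption}\label{as:rho}
The function $\rho_i\geq1$ is smooth. There are a continuous $\alpha_i(a)\geq a^2$ and a radially unbounded $C^1$ function $W_i\geq0$ with the following property. For each compact set of values $(r,r',v,w)$, there is $C$ such that, for all $a,\vartheta\in\mathbb R$,
\begin{gather*}
W_i'(a)(-\gamma a+\vartheta-r')\leq-\alpha_i(a)+C\big(\rho_i(\vartheta)\vartheta^2+r'^2\big),\\
\begin{aligned}
|f_i(r+a,\vartheta-\gamma a,v,w)&-f_i(r,0,v,w)|^2\\
&\leq C\big(\alpha_i(a)+\rho_i(\vartheta)\vartheta^2\big).
\end{aligned}
\end{gather*}
\end{assumption}

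\begin{remark}\label{rem:rho}
Assumption~\ref{as:rho} does not restrict $f_i$, and the construction in \cite[Appendix~B]{ZLJ} meets it. For a direct choice, take a smooth nondecreasing $\psi\geq1$ such that $\psi(L^2)^{1/2}$ is a Lipschitz constant of $f_i(r+a,\vartheta-\gamma a,v,w)$ in $(a,\vartheta)$ when $a,\vartheta,r,v,w$ have norm at most $L$. Then $\alpha_i=\psi(a^2)a^2$, $W_i=\int_0^{a^2}\psi$ and $\rho_i=\psi(16\vartheta^2)$ work, because $W_i'(a)(-\gamma a+d)\leq-\alpha_i(a)+\psi(4d^2)d^2$. If $f_i$ is cubic in $x_i$, one may take $\rho_i=1+\vartheta^4$ and $W_i=\alpha_i=a^2+a^6$. If it is globally Lipschitz in $x_i$, one may take $\rho_i=1$.
\end{remark}

The steady-state input of agent $i$ is
\begin{equation}\label{eq:ustar}
u_i^\star(t)=-f_i(s^\star,0,v(t),w)/b_i(w).
\end{equation}
It is bounded and uniformly continuous.

\begin{problem}
Determine the asymptotic behavior of $y_i$, $k_i$ and $\Psi_i$ in the closed loop \eqref{eq:plant}, \eqref{eq:coord}, \eqref{eq:ctrl}, without assuming that a linear system of order $n_i$ generates $u_i^\star$.
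\end{problem}

\section{Main Results}\label{sec:main}

The lower layers do not interact, so we fix an agent and drop its index. We write $b=b(w)$, $r=y^r$, $\rho_0=\rho(0)$ and $q=\rho(\vartheta)\vartheta^2$. Note that $q\geq\vartheta^2$.

\subsection{An Estimate for Arbitrary Disturbances}

Let $\dot\eta^\star=M\eta^\star+Gu^\star$ with $\eta^\star(0)=0$, and define
\begin{gather*}
\bar x=x_1-r,\qquad\tilde\eta=\eta-\eta^\star-G\vartheta/b,\\
\Delta=f(x_1,x_2,v,w)-f(s^\star,0,v,w)+\gamma(x_2-\dot r).
\end{gather*}
Then
\begin{subequations}\label{eq:err}
\begin{align}
\dot{\bar x}&=-\gamma\bar x+\vartheta-\dot r,\label{eq:erra}\\
\dot{\tilde\eta}&=M\tilde\eta+(MG\vartheta-G\Delta)/b,\label{eq:errb}\\
\dot\vartheta/b&=-k\rho(\vartheta)\vartheta+\Psi\eta-u^\star+\Delta/b.\label{eq:errc}
\end{align}
\end{subequations}
Put $\chi=\col(\bar x,\eta-\eta^\star,\Delta)$. Assumption~\ref{as:rho} and \eqref{eq:ref} give $\Delta^2\leq C(\alpha(\bar x)+q+e^{-\lambda t})$. If $XM+M^\T X=-I$, the derivative of $\tilde\eta^\T X\tilde\eta$ is at most $-\frac12\|\tilde\eta\|^2+C(\vartheta^2+\Delta^2)$. Hence $U=C_WW(\bar x)+4\tilde\eta^\T X\tilde\eta$, with $C_W$ large, satisfies
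\begin{equation}\label{eq:U}
\dot U\leq-\|\chi\|^2+C(q+e^{-\lambda t}).
\end{equation}

For any constant row vector $\Psi^\circ$, define
\[
\delta=u^\star-\Psi^\circ\eta^\star,\qquad V=U+\frac{\vartheta^2}{2b}+\frac12\|\Psi-\Psi^\circ\|^2 .
\]
The derivative of $V-U$ equals $-kq-\vartheta\delta+\vartheta\Psi^\circ(\eta-\eta^\star)+\vartheta\Delta/b$. By Young's inequality, there is a constant $k_0>0$ such that
\begin{equation}\label{eq:V}
\dot V\leq-\tfrac12\|\chi\|^2-(k-k_0)q-\vartheta\delta+Ce^{-\lambda t}.
\end{equation}
This is the Lyapunov computation of \cite{ZLJ} with the residual $\delta$ retained. It does not use the law for $k$.

\begin{theorem}\label{th:energy}
Under Assumptions~\ref{as:net}--\ref{as:rho}, every solution exists on $[0,\infty)$. For each solution and each $\Psi^\circ$ there is $C$ such that
\[
k(t)+\int_0^t\!\big(\|\chi\|^2+|y-s^\star|^2\big)\leq C\Big(1+\int_0^t\delta^2\Big)^{1/3}.
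\]
In particular, the left side is $O(t^{1/3})$.
\end{theorem}

\begin{proof}
Let $\kappa=k-k(0)=\int_0^tq$. Integrating \eqref{eq:V} and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:int}
V(t)+\tfrac12\kappa^2\leq C+k_0\kappa+\Big(\kappa\int_0^t\delta^2\Big)^{1/2}.
\end{equation}
Thus $\kappa^3\leq C(1+\int_0^t\delta^2)$. Since $\delta$ is bounded, $V$ and $k$ cannot escape in finite time. Integrating \eqref{eq:U} gives $\int_0^t\|\chi\|^2\leq C(1+\kappa)$. Finally, $y-s^\star=\bar x+(r-s^\star)$.
\end{proof}

\subsection{Internal Models of Insufficient Order}

The main result is the following.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:net}--\ref{as:rho} hold, and let $u^\star$ be quasi-stationary with more than $n$ spectral points. Define $\nu,p_n,\Psi^\star,J$ from its spectral measure as in Section~\ref{sec:op}, and put $\delta=u^\star-\Psi^\star\eta^\star$. Then every solution has the following properties.
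\begin{itemize}
\item[i)] The signals $x,\eta,\Psi,u$ are bounded. Moreover, $y\to s^\star$, $x_2\to0$ and $u-u^\star\to0$.
\item[ii)] $\Psi\to\Psi^\star$. Thus the eigenvalues of $M+G\Psi$ tend to $\jj\hat\omega_1,\ldots,\jj\hat\omega_n$, where the $\hat\omega_l$ are the nodes of the $n$-point Gaussian quadrature of $\nu$.
\item[iii)] $k(t)\sim(3Jt/\rho_0)^{1/3}$, and
\begin{gather}
y(t)-s^\star=-\frac{\int_0^te^{-\gamma(t-\tau)}\delta(\tau)\dd\tau+o(1)}{(3\rho_0^2Jt)^{1/3}},\label{eq:profile}\\
\int_0^t|y-s^\star|^2\sim\Big(\frac{3t}{\rho_0^4J^2}\Big)^{1/3}\!\int\frac{p_n(\omega)^2}{\gamma^2+\omega^2}\dd\nu(\omega).\label{eq:regret}
\end{gather}
\end{itemize}
\end{theorem}

Inequality \eqref{eq:int} alone allows $\Psi$ to grow as fast as $k$, and Theorem~\ref{th:burst} will exploit parameters of that size. The next lemma excludes this growth. It uses $\phi=\col(\eta^\star,u^\star)$ and the matrix $R$ of Lemma~\ref{lem:gram}.

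\begin{lemma}\label{lem:window}
Under the hypotheses of Theorem~\ref{th:main}, fix $K\geq1$. There are $\epsilon_0\in(0,1]$, $T_0$ and $C_0$ with the following property. If an interval $I$ of length $T\geq T_0$ satisfies $0\leq k\leq KT$ on $I$ and
\begin{equation}\label{eq:good}
\big\|\langle\phi\phi^\T\rangle_I-R\big\|\leq\epsilon_0,\qquad\big\langle\|\chi\|^2+q\big\rangle_I\leq\epsilon_0,
\end{equation}
then
\begin{equation}\label{eq:window}
1+\max_I\|\Psi\|^2\leq C_0T^2\langle q\rangle_I .
\end{equation}
\end{lemma}

\begin{proof}
Write $I=[a,a+T]$, and let $\lambda_R$ be the least eigenvalue of $R$. A moving average over a short fixed interval approximates $\phi$ uniformly, as closely as we wish, by a bounded function with bounded derivative. Multiply this function by the trapezoidal cutoff that vanishes at the ends of $I$ and equals one on $[a+1,a+T-1]$. For large $T_0$ and small $\epsilon_0$, the product $g$ satisfies
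\[
\|g\|+\|\dot g\|\leq C,\qquad\big\|\langle\phi g^\T\rangle_I-R\big\|\leq\lambda_R/2 .
\]
Here and below, $C$ does not depend on $I$ or $\epsilon_0$. For the row vector $\Theta=(\Psi(a),-1)$ it follows that
\begin{equation}\label{eq:test}
\tfrac12\lambda_R\|\Theta\|\leq\big\|\langle\Theta\phi\,g^\T\rangle_I\big\| .
\end{equation}
By \eqref{eq:errc},
\begin{align*}
\Theta\phi={}&\dot\vartheta/b+k\rho(\vartheta)\vartheta-\big(\Psi-\Psi(a)\big)\eta\\
&-\big[\Delta/b+\Psi(a)(\eta-\eta^\star)\big].
\end{align*}

Put $\Lambda=T\langle q\rangle_I^{1/2}$. We bound the contribution of each of the four terms to the right side of \eqref{eq:test}. After integration by parts, the first contributes at most $C\langle|\vartheta|\rangle_I\leq C\Lambda$. The second contributes at most $CK\Lambda$, because $\rho(\vartheta)|\vartheta|\leq C|\vartheta|+q$ and $\langle q\rangle_I\leq1$. Since $\langle\|\eta\|^2\rangle_I\leq C$,
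\begin{equation}\label{eq:osc}
\max_I\|\Psi-\Psi(a)\|\leq T\big\langle|\vartheta|\,\|\eta\|\big\rangle_I\leq C\Lambda,
\end{equation}
so the third contributes at most $C\Lambda$. The fourth contributes at most $C\sqrt{\epsilon_0}\,\|\Theta\|$, which the left side absorbs when $\epsilon_0$ is small. Hence $\|\Theta\|\leq CK\Lambda$. Together with \eqref{eq:osc}, this proves \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\Psi^\circ=\Psi^\star$ in $V$. Let $t_0=1$, $T_l=t_l^{1/3}$, $t_{l+1}=t_l+T_l$ and $I_l=[t_l,t_{l+1}]$. By Theorem~\ref{th:energy}, there is $K$ with $k\leq KT_l$ on every $I_l$. By Lemma~\ref{lem:gram}, all hypotheses of Lemma~\ref{lem:window} hold on $I_l$ for large $l$, except possibly the second inequality in \eqref{eq:good}. Call $I_l$ \emph{good} if that inequality holds too.

\textbf{Step 1.} \emph{The gain grows.} At least $t^{2/3}/2-2$ of the intervals lie in $[t/2,t]$. Each one that is not good contributes at least $\epsilon_0(t/2)^{1/3}$ to $\int_0^t(\|\chi\|^2+q)$. This integral is $O(t^{1/3})$, so the number of such intervals is bounded independently of $t$. By \eqref{eq:window}, each good interval raises $k$ by at least $t^{-1/3}/C_0$. Therefore, for large $t$,
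\begin{equation}\label{eq:k}
ct^{1/3}\leq k(t)\leq Ct^{1/3}.
\end{equation}

\textbf{Step 2.} \emph{The other states are bounded.} By \eqref{eq:k}, there is $c>0$ with $k-k_0\geq2cT_l$ on $I_l$ for large $l$. Also $|\vartheta\delta|\leq cT_lq+C/T_l$. So \eqref{eq:V} gives
\begin{equation}\label{eq:Vw}
\dot V\leq-\tfrac12\|\chi\|^2-cT_lq+C_1/T_l\quad\text{on }I_l .
\end{equation}
In particular, $V$ rises by at most $C_1$ within $I_l$. Suppose that $V(t_{l+1})\geq V(t_l)-1$. Then
\[
\tfrac12T_l\langle\|\chi\|^2\rangle_{I_l}+cT_l^2\langle q\rangle_{I_l}\leq C_1+1 .
\]
For large $l$ the interval is therefore good, and \eqref{eq:window} bounds $\Psi$ on it by a constant independent of $l$. At some instant of $I_l$ we have $\|\chi\|^2+q\leq1$, and at that instant $V\leq C$. Hence $V(t_{l+1})\leq C_2$, with $C_2$ independent of $l$. In all cases,
\[
V(t_{l+1})\leq\max\{V(t_l)-1,\,C_2\}.
\]
Thus $\limsup V\leq C_1+C_2$, and $x,\eta,\Psi$ are bounded.

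\textbf{Step 3.} \emph{The error vanishes.} For large $t$, the variable $\zeta=k\vartheta$ obeys
\[
\dot\zeta=bk\Big(-\rho(\vartheta)\zeta+\Psi\eta-u^\star+\frac\Delta b+\frac{q\vartheta}{bk}\Big).
\]
The last four terms in parentheses are bounded and $\rho\geq1$, so $\zeta$ is bounded. Hence $\vartheta$ and $\dot\Psi$ are $O(1/k)$. Now \eqref{eq:erra} gives $\bar x\to0$, so $x_2\to0$ and $\Delta\to0$. Then \eqref{eq:errb} gives $\eta-\eta^\star\to0$. Consequently
\[
\dot\zeta=bk\big(-\rho_0\zeta+F+o(1)\big),\qquad F=\Psi\eta^\star-u^\star,
\]
where $F$ is bounded and uniformly continuous. Up to a vanishing term, $\rho_0\zeta(t)$ is the integral of $F(\tau)$ against the kernel $b\rho_0k(\tau)\exp(-b\rho_0\int_\tau^tk)$. The mass of this kernel tends to one, and it concentrates at $\tau=t$ because $k\to\infty$. Therefore
\begin{equation}\label{eq:slave}
\rho_0k\vartheta=\Psi\eta^\star-u^\star+o(1).
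\end{equation}
It follows that $u=\Psi\eta-\rho(\vartheta)\zeta=u^\star+o(1)$, which proves i).

\textbf{Step 4.} \emph{The parameters converge.} By \eqref{eq:slave}, $\tilde\Psi=\Psi-\Psi^\star$ satisfies
\[
\dot{\tilde\Psi}=-\frac1{\rho_0k}\Big((\tilde\Psi\eta^\star-\delta)\eta^{\star\T}+o(1)\Big).
\]
Fix a small $\varepsilon>0$ and put $t^+=t+\varepsilon t^{1/3}$. On $[t,t^+]$, the gain is constant up to a factor $1+o(1)$, since $\dot k=O(k^{-2})$. Also $\tilde\Psi$ varies by $O(\varepsilon)$, by \eqref{eq:k}. Let $R_0>0$ be the leading $n\times n$ block of $R$. Lemma~\ref{lem:gram} gives
\[
\tilde\Psi(t^+)=\tilde\Psi(t)\Big(I-\frac{t^+-t}{\rho_0k(t)}R_0\Big)+O(\varepsilon^2)+o(1).
\]
By \eqref{eq:k}, the number $L=\limsup\|\tilde\Psi\|$ then satisfies $L\leq(1-c\varepsilon)L+C\varepsilon^2$, with $c$ and $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives $L=0$, which proves ii).

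\textbf{Step 5.} \emph{The constants.} Now $\rho_0\zeta=-\delta+o(1)$, and so
\[
\partial(k^3)=3\rho(\vartheta)\zeta^2=3\delta^2/\rho_0+o(1).
\]
Since $\langle\delta^2\rangle_{[0,t]}\to J$, we obtain $k^3\sim3Jt/\rho_0$. By \eqref{eq:erra} and \eqref{eq:ref},
\[
\partial(\rho_0k\bar x)=-\gamma\rho_0k\bar x-\delta+o(1),
\]
and $k(r-s^\star)\to0$. This gives \eqref{eq:profile}. By \eqref{eq:filter}, the mean square over $[0,t]$ of the numerator in \eqref{eq:profile} tends to the integral in \eqref{eq:regret}. Integration by parts against the weight $t^{-2/3}$ gives \eqref{eq:regret}.
\end{proof}

\begin{remark}\label{rem:J}
The proof also covers $n=0$, that is, no internal model, with $J=\mu(\mathbb R)$. In general $J$ is the minimum of $\int|P(\jj\omega)/D(\jj\omega)|^2\dd\mu$ over monic $P$ of degree $n$. For $n\geq1$ the minimizer is not $D$, so $J<\mu(\mathbb R)$. If $D=(s+1)^n$, the choice $P=s^n$ gives $J\leq\int\omega^{2n}(1+\omega^2)^{-n}\dd\mu$. This bound tends to zero as $n\to\infty$, and it does so geometrically for a band-limited input. Raising an insufficient order thus changes the constants but not the exponent $1/3$.
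\end{remark}

\subsection{Linear Exosystems and Arbitrary Order}

Suppose, as in \cite{ZLJ}, that $\dot v=Sv$, where $S$ is unknown and has semisimple eigenvalues on the imaginary axis. Then $v$ is almost periodic, and so is each $u_i^\star$. The following theorem therefore applies for all smooth $f_i$.

\begin{theorem}\label{th:dich}
Let Assumptions~\ref{as:net} and~\ref{as:rho} hold, and let $v$ be almost periodic. Let $m_i\leq\infty$ be the number of frequencies of $u_i^\star$. For all orders $n_i$ and every solution, the signals $x_i,\eta_i,u_i$ are bounded, $y_i\to s^\star$, $u_i-u_i^\star\to0$, and $\Psi_i$ converges. Moreover:
\begin{itemize}
\item[i)] If $m_i\leq n_i$, then $k_i$ is bounded, and $\jj\omega$ is an eigenvalue of $\lim(M_i+G_i\Psi_i)$ for every frequency $\omega$ of $u_i^\star$.
\item[ii)] If $m_i>n_i$, then $k_i\to\infty$, and all conclusions of Theorem~\ref{th:main} hold for agent $i$.
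\end{itemize}
\end{theorem}

\begin{proof}
Case ii) follows from Theorem~\ref{th:main}. Case i) uses standard arguments. By \eqref{eq:PD}, choose $\Psi^\circ$ so that $P_{\Psi^\circ}(\jj\omega)=0$ at the frequencies of $u^\star$. Up to an exponentially decaying term, $\eta^\star$ is a trigonometric polynomial $\eta^s$ with $\Psi^\circ\eta^s=u^\star$. Thus $\delta\in L^2$. By \eqref{eq:int} and Theorem~\ref{th:energy}, all states are bounded and $\vartheta,\chi\in L^2$. The signals $\vartheta,\chi,\dot\vartheta$ are uniformly continuous, so Barbalat's lemma shows that they tend to zero. Hence $\dot\Psi\to0$, and \eqref{eq:errc} gives $u-u^\star\to0$ and $(\Psi-\Psi^\circ)\eta^s\to0$.

Let $\Pi$ be the orthogonal projector onto the span of the values of $\eta^s$. There is $T$ such that $\int_t^{t+T}\eta^s\eta^{s\T}\geq\Pi$ for all $t$. Since $\dot\Psi\to0$, this implies $(\Psi-\Psi^\circ)\Pi\to0$. Furthermore, $\dot\Psi(I-\Pi)=-\vartheta(\eta-\eta^s)^\T(I-\Pi)$ is integrable. So $\Psi$ has a limit $\Psi_\infty$, and $\Psi_\infty\eta^s=u^\star$. By \eqref{eq:PD}, $P_{\Psi_\infty}(\jj\omega)=0$ at every frequency of $u^\star$.
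\end{proof}

\begin{remark}
The problem posed in \cite{ZLJ} requires all states to be bounded, including $k_i$. In case ii) the controller does not meet this requirement from any initial state. The next result shows what is retained when the gain is held constant, as in \cite{SIM01}.
\end{remark}

\begin{theorem}\label{th:fixed}
Let Assumptions~\ref{as:net}--\ref{as:rho} hold, and let $u^\star$ be almost periodic with more than $n$ frequencies. Replace the dynamic gain by a constant $k$. There is $C$, and for each $\epsilon>0$ there is $\bar k$, such that for $k\geq\bar k$ every solution is bounded and
\[
\limsup_{t\to\infty}|y-s^\star|\leq C/k,\qquad\limsup_{t\to\infty}\|\Psi-\Psi^\star\|\leq\epsilon .
\]
The constants may depend on $v$, $w$ and the reference $r$, but not on the initial values of $x,\eta,\Psi$.
\end{theorem}

\begin{proof}
Neither \eqref{eq:V} nor the proof of Lemma~\ref{lem:window} uses the law for $k$ or these initial values. For $k\geq2k_0$, \eqref{eq:V} gives $\dot V\leq C$, so solutions are global. Use consecutive intervals of length $T=k$, with $K=1$. By almost periodicity, the first inequality in \eqref{eq:good} holds on all of them when $k$ is large. Inequality \eqref{eq:Vw} holds with $c=1/4$ once $e^{-\lambda t}\leq1/k$. Step~2 now bounds $\limsup V$ independently of $k$ and of the initial values.

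Step~3, without the term $q\vartheta/(bk)$, gives $\limsup|\vartheta|\leq C/k$ and hence the first estimate. It also gives \eqref{eq:slave}, where $o(1)$ now denotes a term whose upper limit in time tends to zero as $k\to\infty$, uniformly in the initial values. Step~4 with $t^+=t+\varepsilon k$ gives $L\leq(1-c\varepsilon)L+C\varepsilon^2+o(1)$. Choosing first $\varepsilon$ small and then $k$ large proves the second estimate.
\end{proof}

\subsection{Bursting Under a Vanishing Disturbance}

A disturbance that tends to zero is quasi-stationary with $\mu=0$. The following result thus shows that the condition on the spectrum in Theorem~\ref{th:main} cannot be omitted.

\begin{theorem}\label{th:burst}
Consider one agent with cost $s^2$, $y^r(0)=0$, $f=-\gamma x_2-v$, $b=1$ and $\rho=1$. Let $(M,G)$ be any controllable pair of order $n\geq4$ with $M$ Hurwitz. Let $x(0)=0$, $\eta(0)=0$ and $k(0)>0$, with $\Psi(0)$ arbitrary. There is a smooth disturbance $v$, tending to zero with all its derivatives, for which $\limsup_{t\to\infty}|y(t)|=\infty$.
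\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Add $\epsilon\sum_{l=1}^n\cos(lt)$ to this disturbance, with any $\epsilon\neq0$. The sum has $2n$ spectral points, so $y\to0$ by Theorem~\ref{th:main}. An arbitrarily small signal that the internal model cannot generate therefore restores convergence.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

Both examples are evaluated in closed form.

\subsection{Example 1}

Let $f=-w\sin(x_1-v_1)$ and $b=1$, with $w\neq0$, $v_1=A\sin(\sigma t)$ and $A,\sigma>0$. One may take $\rho=1$. The input $u^\star=w\sin(s^\star-A\sin\sigma t)$ is not polynomial in $v$. In terms of the Bessel functions $\mathcal J_l$,
\[
\mu(\{l\sigma\})=w^2\mathcal J_l(A)^2\cdot\begin{cases}\sin^2s^\star,&l\text{ even},\\ \cos^2s^\star,&l\text{ odd}.\end{cases}
\]
There are infinitely many frequencies, so Theorem~\ref{th:main} applies for every $n$. For $n=2$ we have $p_2=\omega^2-\hat\omega^2$, where
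\[
\hat\omega^2=\int\omega^2\,\dd\nu\Big/\int\dd\nu .
\]
The internal model thus learns a weighted root mean square of all the harmonics. This frequency is generally absent from the disturbance. Through $s^\star$, it depends on the costs of the other agents.

\subsection{Example 2}

The damping-spring agents of \cite[Section~V-B]{ZLJ} are cubic in the state. They use $\rho=1+\vartheta^4$, $n=4$ and $D=s^4+6s^3+15s^2+18s+10$. Suppose that the coordinator satisfies \eqref{eq:ref}. With $\|v\|=a$, and up to a sign and a time shift,
\[
u^\star=a_0+a_1\cos t+a_3\cos3t .
\]
In the notation of \cite{ZLJ}, $a_0=\kappa_{i1}s^\star+\kappa_{i2}s^{\star3}$, $a_1=A_w(a-a^3/4)$ and $a_3=A_wa^3/4$. Since $s^\star\approx0.267$ is nonzero, there are five frequencies unless $a\in\{0,2\}$. Theorem~\ref{th:main} then shows that the outputs converge and that the gains diverge.

To find $J$, let $Z(\omega)=\omega(\omega^2-1)(\omega^2-9)$, with zeros $\omega_l$. A polynomial $p$ of degree at most four is monic of degree four exactly when $\sum_lp(\omega_l)/Z'(\omega_l)=1$. The Cauchy--Schwarz inequality gives
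\[
\frac1J=\sum_l\frac{|D(\jj\omega_l)|^2}{\mu(\{\omega_l\})Z'(\omega_l)^2}=\frac{100}{81a_0^2}+\frac5{a_1^2}+\frac{425}{81a_3^2}.
\]
For the first agent, with $A_w=100$ and for instance $a=1$, this yields $J\approx0.33$. Without an internal model, but with the gain still adapted, $J\approx3125$. By Remark~\ref{rem:J}, that loop also reaches the exact optimum. The root mean square of $\vartheta$ over a window is asymptotic to $J^{1/6}(3t)^{-1/3}$, so the fourth-order model reduces it by a factor of about $4.6$. A fifth-order model would keep the gain bounded, by Theorem~\ref{th:dich}.

\section{Conclusion}\label{sec:con}

For almost periodic disturbances, the standard adaptive controller reaches the exact optimum whatever the order of its internal model. The order decides whether the gain is bounded or grows like $t^{1/3}$. In the second case the model converges to a Gaussian quadrature of the weighted input spectrum, and the same holds for quasi-stationary inputs with enough spectral points. For general bounded disturbances, convergence in mean square survives, but the output can be unbounded when the order is at least four. Pointwise convergence under such disturbances for orders one to three is left open.

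\appendix[Proof of Theorem~\ref{th:burst}]

Here $r\equiv0$, $\dot\vartheta=u-v$ and $\dot y=-\gamma y+\vartheta$. By controllability, there is an invertible matrix $E$ such that the solutions of $\dot\eta=M\eta+Gu$ are
\[
\eta=E\col\big(h,\dot h,\ldots,h^{(n-1)}\big),\qquad u=D(\partial)h,
\]
with $h$ a scalar function. Then $u-\Psi\eta=P_\Psi(\partial)h$, where the coefficients of $P_\Psi$ are taken at the current time. The closed loop is therefore equivalent to
\begin{equation}\label{eq:inverse}
\begin{aligned}
\vartheta&=-P_\Psi(\partial)h/k,&\dot\Psi&=-\vartheta\eta^\T,\\
v&=D(\partial)h-\dot\vartheta,&\dot k&=\vartheta^2 .
\end{aligned}
\end{equation}
We may prescribe a smooth $h$ and read off $v$. The solution exists globally, because $k\geq k(0)>0$ and the equation for $\Psi$ has linear growth. On an interval where $h=0$, the signals $\vartheta,\eta,v$ vanish and $(\Psi,k)$ is constant. We call this a \emph{rest state}.

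Fix an integer $\ell\geq1$. Starting from any rest state, we construct a compactly supported smooth $h$ such that $\|v\|_{C^\ell}\leq1/\ell$ and
\begin{equation}\label{eq:large}
\Big|\int_I\vartheta\Big|>(2+\gamma)\ell
\end{equation}
on some interval $I$ of length at most one. Since $\vartheta=\dot y+\gamma y$, this forces $|y|>\ell$ somewhere in $I$. Concatenating these functions for $\ell=1,2,\ldots$ proves the theorem.

\textbf{Step 1.} \emph{Moving the parameters.} Let $P_{\Psi^\circ}$ have $n$ distinct imaginary roots, and let $h_0$ be a real trigonometric polynomial with exactly these frequencies. For $h=\epsilon h_0$ we have $k\vartheta=(\Psi-\Psi^\circ)\eta$. Hence
\begin{equation}\label{eq:cons}
\partial\big(k^2+\|\Psi-\Psi^\circ\|^2\big)=0 .
\end{equation}
So $k$ and $\Psi$ are bounded, $\vartheta\in L^2$, and $\vartheta\to0$ by Barbalat's lemma. The values of $\eta$ span $\mathbb R^n$. As in the proof of Theorem~\ref{th:dich}, it follows that $\Psi\to\Psi^\circ$.

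Switch $h$ on, and much later off, by fixed smooth cutoffs of unit length. These change $(\Psi,k)$ by $O(\epsilon^2)$. By \eqref{eq:inverse} and \eqref{eq:cons}, $\|v\|_{C^\ell}=O(\epsilon)$ uniformly in the duration. Thus an arbitrarily small disturbance takes the rest state $(\Psi,k)$ to a rest state arbitrarily close to
\[
\Big(\Psi^\circ,\ \big(k^2+\|\Psi-\Psi^\circ\|^2\big)^{1/2}\Big).
\]

\textbf{Step 2.} \emph{Making the parameters as large as the gain.} Write $n=2m+d$ with $d\in\{0,1\}$. For $\theta>0$, define $\Psi^\theta$ by
\[
P_{\Psi^\theta}(s)=s^d\prod_{l=1}^m(s^2+l\theta).
\]
Alternating between the targets $\Psi^1$ and $\Psi^2$ raises $k$ to an arbitrarily large value $K\geq1$, ending within distance one of $\Psi^1$. Next, follow the smooth curve $\Psi^\theta$ to any prescribed $\theta$ in many short moves. The sum of their squared lengths tends to zero as the partition is refined. By Step~1, we can therefore reach a rest state with $\|\Psi-\Psi^\theta\|\leq1$ and $K\leq k\leq K+1$.

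Choose $a>0$ so that $D(s)+as^{d+1}$ has a root $s_0$ with positive real part. This is possible because $n-d-1\geq3$, and for large $a$ there are roots asymptotic to all values of $(-a)^{1/(n-d-1)}$. Prescribe $\theta$ by $m!\,\theta^m=aK$. At the rest state reached, $Q=P_\Psi/k$ satisfies
\begin{equation}\label{eq:Q}
Q(s)\to as^d\quad\text{coefficientwise as }K\to\infty .
\end{equation}

\textbf{Step 3.} \emph{The burst.} Shift the time origin, and on $[-L-1,2]$ let $h$ be $A\operatorname{Re}e^{s_0t}$, switched on by a fixed smooth cutoff over $[-L-1,-L]$. By \eqref{eq:inverse}, the derivative of each coefficient of $Q$ is $1/k$ times a polynomial in these coefficients and in the derivatives of $h$. Also $1/k$ is the leading coefficient of $Q$. For fixed $A$ and $L$, the convergence \eqref{eq:Q} therefore holds uniformly on $[-L-1,2]$, with all time derivatives. Consequently, as $K\to\infty$,
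\[
\vartheta\to-a\,\partial^dh,\qquad v\to\big(D(\partial)+a\,\partial^{d+1}\big)h\quad\text{in }C^\ell .
\]
The limit of $v$ vanishes for $t\geq-L$, and its $C^\ell$ norm is $O(Ae^{-L\operatorname{Re}s_0})$. The limit of $\vartheta$ is proportional to $A$ and is not identically zero on $[0,1]$. Choose $A$ large, then $L$ large, and then $K$ large. This gives \eqref{eq:large} on a subinterval of $[0,1]$, with $\|v\|_{C^\ell}$ as small as desired.

\textbf{Step 4.} \emph{Returning to rest.} Switch $v$ off over $[1,2]$ by a fixed smooth cutoff, and let the closed loop run with $v=0$ afterwards. By the proof of Theorem~\ref{th:dich}~i), $(\vartheta,\eta)\to0$ and $(\Psi,k)$ converges. Differentiating the closed-loop equations shows that the corresponding $h$ tends to zero with all its derivatives. Switching $h$ off by a fixed cutoff at a sufficiently late time therefore produces, through \eqref{eq:inverse}, an arbitrarily small disturbance. It leaves the system in a rest state, which completes the construction.\qed

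\end{document}
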